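\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\indpt}{\perp\!\!\!\perp}

\title{A Short Proof of the Local Power Theorem for\\ Conditional Independence Testing Using Exchangeable Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of \citet{banerjee} on the local power of a model-X test of conditional independence. The test statistic is written as a squared norm, and its Laplace transform as a Gaussian average of one-dimensional characteristic functions. One Taylor expansion then gives both the limit law of the statistic and the limit of its resampling cutoff. The argument uses no likelihood ratio expansion, contiguity, U-statistic theory or spectral truncation, and it invokes no central limit theorem. The integrability condition on the likelihood ratio in the original statement is found to be unnecessary. The minimax and high-dimensional results for the test are also recovered.
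\end{abstract}

\section{Introduction}

Let $(\bm X,\bm Y,\bm Z)$ be a random vector in $\R^d$, and consider testing
\[
H_0:\bm X\indpt\bm Y\mid\bm Z\qquad\text{against}\qquad H_1:\bm X\not\indpt\bm Y\mid\bm Z
\]
from an i.i.d.\ sample. For continuous data, no valid test has nontrivial power unless the model is restricted \citep{shah}. The model-X restriction of \citet{candes} treats the law of $\bm X$ given $\bm Z$ as known. In that setting, \citet{banerjee} attaches a conditionally independent copy of $\bm X$ to each observation, compares originals and copies by a maximum mean discrepancy \citep{gretton}, and calibrates the test by swapping originals with copies. The principal result of that paper, Theorem~3.2 together with the limit law in Theorem~3.1, gives the limiting power when a null distribution is contaminated in proportion $\beta_n/\sqrt n$.

The original proof establishes local asymptotic normality and then applies Le Cam's third lemma and the limit theory of degenerate U-statistics. The cutoff is treated separately, by a conditional Lindeberg theorem and a truncation of the eigen-expansion of the kernel. The same scheme appears in \citet{bg} for spherical symmetry, while \citet{cb} derive local power for kernel two-sample tests through multiple Wiener--It\^o integrals. Degenerate U-statistics with random multipliers were studied by \citet{dm}.

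The closest simplification in the literature regards a kernel statistic as the squared norm of a Hilbert-valued sum \citep{dsw,fr}; see \citet{cd} for quantitative results by Stein's method. The limit theorems of the first two papers combine a finite-dimensional central limit theorem, a uniform bound on the remaining coordinates, and an interchange of limits. For the present problem, these steps would be needed both for a triangular array with drift and for the resampled statistic given the data. The squared norm representation is borrowed here, but all three steps are dropped. The test depends only on the norm of the sum, and the Laplace transform of the squared norm can be computed directly.

The device used for this computation is classical. It is the Gaussian linearization of $\exp(-\|u\|^2/2)$, often named after Hubbard and Stratonovich, and variants of it occur in work on normal approximation in Hilbert space \citep[e.g.,][]{nc}. The use of two moments to show that a randomization distribution stabilizes is due to \citet{hoeffding}. The contribution of this article is to combine these ideas so that the drift, the limit law and the cutoff all come from the same scalar expansion.

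\subsection{Article Contributions}

\begin{itemize}
\item In Section~\ref{sec:method}, the test is recalled and rewritten as a sign-flip test.
\item In Section~\ref{sec:local}, the local power theorem is obtained in full, under weaker assumptions. The limit theory rests on Taylor's formula and the continuity theorem for Laplace transforms.
\item In Section~\ref{sec:minimax}, the minimax and high-dimensional results are recovered. The lower bound is the usual two-point argument and is included for completeness.
\end{itemize}

\noindent All proofs are in Appendix~\ref{sec:proofs}. No result of \citet{banerjee} is assumed.

\section{Methodology}\label{sec:method}

\subsection{The Model-X Framework and the Test}

Fix the known conditional distribution $P_{\bm X|\bm Z}$, and let $\M$ be the set of laws of $\bm V=(\bm X,\bm Y,\bm Z)$ having this conditional distribution. Given $\bm V\sim P\in\M$, draw $\bm X'$ from $P_{\bm X|\bm Z}$, and put $\bm V'=(\bm X',\bm Y,\bm Z)$ and $\bm W=(\bm X,\bm X',\bm Y,\bm Z)$. The law of $\bm W$ is denoted by $\widetilde P$, and expectation under it by $\E_P$. The map $P\mapsto\widetilde P$ preserves mixtures.

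For $\sigma>0$, let $K(\bm v_1,\bm v_2)=\exp(-\sigma^2\|\bm v_1-\bm v_2\|^2/2)$ and
\[
g^*(\bm w_1,\bm w_2)=K(\bm v_1,\bm v_2)+K(\bm v_1',\bm v_2')-K(\bm v_1,\bm v_2')-K(\bm v_1',\bm v_2).
\]
For i.i.d.\ $\bm W_1,\ldots,\bm W_n\sim\widetilde P$ with $n\ge2$, the dependence measure and its estimator are
\[
\zeta_\sigma(P)=\E_P\,g^*(\bm W_1,\bm W_2),\qquad
\hat\zeta_{n,\sigma}=\frac1{n(n-1)}\sum_{i\ne j}g^*(\bm W_i,\bm W_j).
\]
For $\pi\in\{0,1\}^n$, let $\hat\zeta_{n,\sigma}(\pi)$ be the estimator after $\bm X_i$ and $\bm X_i'$ are interchanged for every $i$ with $\pi(i)=0$. Fix $\alpha\in(0,1)$, and let $\hat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of these $2^n$ values. Throughout, the $p$-quantile of a distribution function $R$ is $\inf\{t:R(t)\ge p\}$. The test rejects $H_0$ when $\hat\zeta_{n,\sigma}>\hat c_{1-\alpha}$. It has level $\alpha$, because the interchanges preserve the law of the sample under $H_0$.

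\subsection{The Sign-Flip Representation}

Let $\Hs=\ell^2(\mathbb N_0^d)$, and consider the standard feature map \citep{shs}
\begin{equation}\label{eq:feature}
\Phi(\bm v)=e^{-\sigma^2\|\bm v\|^2/2}\Big(\sigma^{|\bm m|}\bm v^{\bm m}/\sqrt{\bm m!}\Big)_{\bm m\in\mathbb N_0^d}.
\end{equation}
The exponential series gives $\langle\Phi(\bm v_1),\Phi(\bm v_2)\rangle=K(\bm v_1,\bm v_2)$. Hence $\xi(\bm w)=\Phi(\bm v)-\Phi(\bm v')$ satisfies
\[
g^*(\bm w_1,\bm w_2)=\langle\xi(\bm w_1),\xi(\bm w_2)\rangle,\qquad
\|\xi(\bm w)\|^2=2-2K(\bm v,\bm v')\le2,\qquad
\zeta_\sigma(P)=\|\E_P\,\xi\|^2 .
\]
Interchanging $\bm X_i$ and $\bm X_i'$ changes the sign of $\xi_i=\xi(\bm W_i)$, as in the wild bootstrap for two-sample tests \citep[e.g.,][]{schrab}. With $\varepsilon_i=2\pi(i)-1$, therefore,
\begin{equation}\label{eq:flip}
(n-1)\hat\zeta_{n,\sigma}(\pi)=T_n(\varepsilon)-D_n,\qquad
T_n(\varepsilon)=\Big\|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\xi_i\Big\|^2,\qquad
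D_n=\frac1n\sum_{i=1}^n\|\xi_i\|^2 .
\end{equation}
Write $T_n=T_n(1,\ldots,1)$. Let $\E_\varepsilon$ denote the average over $\varepsilon\in\{-1,1\}^n$, and let $\hat q_n$ be the $(1-\alpha)$-quantile of the $2^n$ values $T_n(\varepsilon)$. Since $D_n$ does not involve $\varepsilon$, \emph{the test rejects exactly when $T_n>\hat q_n$}.

This representation yields a power bound valid for all $n$ and $d$. As in \citet{banerjee}, the cutoff is controlled by Markov's inequality.

\begin{proposition}\label{prop:finite}
If $P\in\M$ and $n\zeta_\sigma(P)>2/\alpha$, the type II error probability of the test is at most
\[
2\Big(\sqrt{n\zeta_\sigma(P)}-\sqrt{2/\alpha}\Big)^{-2}.
\]
\end{proposition}

\section{Theoretical Analysis}

\subsection{Efficiency against local alternatives}\label{sec:local}

Let $\nu$ be a probability measure on $\mathcal B=\{u\in\Hs:\|u\|^2\le2\}$ with $\nu(\{0\})<1$. The operator $Ce=\int\langle u,e\rangle u\dd\nu(u)$ is nonzero and positive, with trace at most $2$. So $\Hs$ has an orthonormal basis $\{e_k\}$ with $Ce_k=\lambda_ke_k$ and $\lambda_k\ge0$. For $h\in\Hs$ and i.i.d.\ standard normal variables $U_k$, put
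\[
Q_h=\Big\|h+\sum_k\sqrt{\lambda_k}\,U_ke_k\Big\|^2=\sum_k\big(\sqrt{\lambda_k}\,U_k+\langle h,e_k\rangle\big)^2,
\]
and let $q$ be the $(1-\alpha)$-quantile of $Q_0$. Write $\tv(\nu',\nu)=\sup_A|\nu'(A)-\nu(A)|$. The next result contains all the limit theory that is needed.

\begin{proposition}\label{prop:key}
For each $n$, let $\xi_1,\ldots,\xi_n$ be i.i.d.\ with law $\nu_n$ on $\mathcal B$. Suppose that
\[
\tv(\nu_n,\nu)\to0\qquad\text{and}\qquad h_n:=\sqrt n\int u\dd\nu_n(u)\to h\ \text{ in }\Hs .
\]
Then $T_n\xrightarrow{D}Q_h$ and $\hat q_n\xrightarrow{\P}q$. The law of $Q_h$ has no atoms, and $\P(T_n>\hat q_n)\to\P(Q_h\ge q)$.
\end{proposition}

Now let $F,G\in\M$ satisfy $\zeta_\sigma(G)=0<\zeta_\sigma(F)$, and consider the alternatives
\[
P_n=(1-\delta_n)G+\delta_nF,\qquad \delta_n=\beta_n/\sqrt n\in[0,1].
\]
Let $\lambda_k$ be the nonzero eigenvalues, with multiplicity, of the integral equation
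\begin{equation}\label{eq:eigen}
\E_G\big[g^*(\bm w,\bm W)\psi(\bm W)\big]=\lambda\psi(\bm w).
\end{equation}
They will turn out to be the nonzero eigenvalues of $C$ when $\nu$ is the law of $\xi$ under $\widetilde G$. Let $\psi_k$ be corresponding eigenfunctions, orthonormal in $L^2(\widetilde G)$ and defined at every $\bm w$ by \eqref{eq:eigen}. Put
\[
L_\beta=\sum_k\lambda_k\Big\{\big(U_k+\beta\,\E_F[\psi_k(\bm W)]\big)^2-1\Big\},
\]
and let $z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $L_0$.

\begin{theorem}[Local limit distribution and local power]\label{thm:main}
Suppose that $G$ has a Lebesgue density and that the observations are i.i.d.\ from $P_n$. If $\beta_n\to\beta\in[0,\infty)$, then $n\hat\zeta_{n,\sigma}\xrightarrow{D}L_\beta$. Moreover, the power of the test tends to
\begin{itemize}
\item[(a)] $\alpha$, when $\beta_n\to0$;
\item[(b)] $\mathcal L(\beta)=\P(L_\beta\ge z_{1-\alpha})$, when $\beta_n\to\beta\in(0,\infty)$;
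\item[(c)] $1$, when $\beta_n\to\infty$.
\end{itemize}
\end{theorem}

This contains Theorems~3.1 and~3.2 of \citet{banerjee}. There it is also assumed that $F$ has a density $f$ with $\E_G(f/g-1)^2<\infty$, where $g$ is the density of $G$. Here $F$ may even be singular with respect to $G$, so the alternatives need not be contiguous. The following remarks are not used in the proof.

\begin{remark}
One has $\mathcal L(\beta)>\alpha$ for every $\beta>0$. Indeed, the proof gives $\sum_k\lambda_k(\E_F\psi_k)^2=\zeta_\sigma(F)>0$, so the shift in some term of $L_\beta$, say the $j$th, is nonzero. For $x>0$, the probability $\P\{(U_k+b)^2\le x\}$ decreases strictly in $|b|$. Removing the other shifts therefore cannot increase the power. Removing the $j$th shift then lowers it strictly, to $\alpha$, because $\sum_{k\ne j}\lambda_kU_k^2<q$ with probability at least $1-\alpha$.
\end{remark}

\begin{remark}
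Let $p_n$ be the proportion of $\pi$ with $\hat\zeta_{n,\sigma}(\pi)\ge\hat\zeta_{n,\sigma}$. The test rejects exactly when $p_n\le\alpha$. The limits in Theorem~\ref{thm:main} are continuous in $\alpha$, so they also hold for the rule $p_n<\alpha$.
\end{remark}

\begin{remark}
That $F$ and $G$ share the known $P_{\bm X|\bm Z}$ is the model-X assumption. It is left implicit in the original statement and is used in the original proof. It cannot be dropped by drawing $\bm X'$ from the conditional distribution of $P_n$ itself. For example, let $G$ be uniform on $[-1,1]^3$ and $\mathrm dF/\mathrm dG=1+(x+y)/2$. Then $\bm V$ and $\bm V'$ have $G$-densities $1+\delta_n(x+y)/2$ and $(1+\delta_nx/2)(1+\delta_ny/2)$, which differ by $\delta_n^2xy/4$. Proposition~\ref{prop:key} applies with $h=0$ whenever $\beta_n=o(n^{1/4})$. The power then tends to $\alpha$, so (b) and (c) fail.

The proposition also supplies the correct statement for that sampling scheme when $F\ll G$. Let $\omega_n=\delta_n\,\mathrm dF_{\bm Z}/\mathrm d(P_n)_{\bm Z}\in[0,1]$ be the weight of $F$ given $\bm Z$, and let
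\[
\rho(\bm z)=\iint\Phi(\bm x,\bm y,\bm z)\,(F_{\bm X|\bm z}-G_{\bm X|\bm z})(\mathrm d\bm x)\,(F_{\bm Y|\bm z}-G_{\bm Y|\bm z})(\mathrm d\bm y).
\]
Subtracting the product of the conditional marginals from the conditional joint law gives $h_n=\beta_n\E_F[\xi+(1-\omega_n(\bm Z))\rho(\bm Z)]$. Also, $\omega_n\to0$ almost everywhere and $\tv(\widetilde P_n,\widetilde G)\le\delta_n+\E_G\,\omega_n(\bm Z)\to0$. Thus (a) remains true, and the limit in (b) becomes $\P(Q_h\ge q)$ with $h=\beta\,\E_F[\xi+\rho(\bm Z)]$.
\end{remark}

\subsection{Minimax rate optimality and high-dimensional consistency}\label{sec:minimax}

Let $R_n(\epsilon)$ be the infimum, over level $\alpha$ tests based on $\bm W_1,\ldots,\bm W_n$, of the worst type II error probability over $\{P\in\M:\zeta_\sigma(P)>\epsilon\}$. The next result gives Theorems~3.3 and~3.4 of \citet{banerjee}, with an upper bound that holds at every sample size.

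\begin{theorem}\label{thm:minimax}
Let $0<\eta<1-\alpha$.
\begin{itemize}
\item[(a)] Unless $P_{\bm X|\bm Z=\bm z}$ is a point mass for every $\bm z$, there is $c_0>0$ such that $R_n(c/n)\ge\eta$ for all $n$ and all $c\in(0,c_0)$.
\item[(b)] The test has type II error probability at most $\eta$ whenever $n\zeta_\sigma(P)\ge2(\alpha^{-1/2}+\eta^{-1/2})^2$.
\end{itemize}
\end{theorem}

In particular, the power tends to one whenever $n\zeta_\sigma(P)\to\infty$, however $P$, $d$ and $\sigma$ vary with $n$.

\appendix
\section{Proofs}\label{sec:proofs}

The continuity theorem is used in the following form \citep[Section~XIII.1]{feller}. If the Laplace transforms of probability laws on $[0,\infty)$ converge on $(0,\infty)$ to the transform of a probability law, then the laws converge weakly to that law. The transforms are monotone and the limit is continuous, so convergence on a dense set suffices.

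\begin{proof}[\bf Proof of Proposition \ref{prop:finite}]
Since $\E_\varepsilon T_n(\varepsilon)=D_n\le2$, Markov's inequality gives $\hat q_n\le2/\alpha$. The sum $S_n=n^{-1/2}\sum_i\xi_i$ satisfies $\|\E S_n\|^2=n\zeta_\sigma(P)$ and $\E\|S_n-\E S_n\|^2\le2$. If the test accepts, then $\|S_n\|^2\le2/\alpha$, and so $\|S_n-\E S_n\|\ge\sqrt{n\zeta_\sigma(P)}-\sqrt{2/\alpha}$. Chebyshev's inequality gives the bound.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:key}]
Let $\gamma=(\gamma_k)$ be i.i.d.\ standard normal variables independent of everything else, and let $\E_\gamma$ denote integration over $\gamma$ alone. Put $\Gamma(u)=\sum_k\gamma_k\langle u,e_k\rangle$, with value zero where the series diverges. For each $u\in\Hs$, the series converges almost surely and has law $\mathcal N(0,\|u\|^2)$. Hence
\begin{equation}\label{eq:linear}
e^{-t^2\|u\|^2/2}=\E_\gamma\,e^{\ii t\Gamma(u)},\qquad t\in\R .
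\end{equation}

\emph{The expansion.} The series also converges in mean square jointly in $(\gamma,u)$, when $u$ has law $\nu_n$ or $\nu$. Termwise integration therefore gives, almost surely,
\[
\sqrt n\int\Gamma\dd\nu_n=\Gamma(h_n),\qquad
\int\Gamma^2\dd\nu=\sum_k\lambda_k\gamma_k^2=:s^2 .
\]
Given $\gamma$, the real variables $\Gamma(\xi_i)/\sqrt n$ are i.i.d.\ with characteristic function $\varphi_n(t)=\int e^{\ii t\Gamma/\sqrt n}\dd\nu_n$. On $\mathcal B$ one has $\E_\gamma\Gamma(u)^2\le2$ and $\E_\gamma|\Gamma(u)|^3\le6$. The inequality $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6$ thus yields
\[
\E_\gamma\Big|n\big(\varphi_n(t)-1\big)-\ii t\Gamma(h)+\frac{t^2s^2}2\Big|
\le|t|\,\|h_n-h\|+2t^2\,\tv(\nu_n,\nu)+\frac{|t|^3}{\sqrt n}.
\]
The right side tends to zero, so for every $t$,
\begin{equation}\label{eq:expansion}
\varphi_n(t)=1+\frac{\ii t\Gamma(h)-t^2s^2/2+o_P(1)}n .
\end{equation}

\emph{The statistic.} By \eqref{eq:linear}, Fubini's theorem, \eqref{eq:expansion} and bounded convergence,
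\begin{equation}\label{eq:laplace}
\E\,e^{-t^2T_n/2}=\E_\gamma\,\varphi_n(t)^n\longrightarrow\E_\gamma\,e^{\ii t\Gamma(h)-t^2s^2/2}=\E\,e^{-t^2Q_h/2}.
\end{equation}
The last equality holds for every $h\in\Hs$. It follows from \eqref{eq:linear} at $u=h+\sum_k\sqrt{\lambda_k}U_ke_k$, because $\Gamma(u)$ then has law $\mathcal N(\Gamma(h),s^2)$ given $\gamma$. The continuity theorem gives $T_n\xrightarrow{D}Q_h$.

\emph{The resampled statistic.} Averaging \eqref{eq:linear} over the signs gives
\[
\E_\varepsilon\,e^{-t^2T_n(\varepsilon)/2}=\E_\gamma\,\Pi_n,\qquad
\Pi_n=\prod_{i=1}^n\cos\frac{t\,\Gamma(\xi_i)}{\sqrt n}.
\]
By \eqref{eq:expansion} again, and since $\cos^2x=(1+\cos2x)/2$,
\[
\E[\Pi_n\mid\gamma]=\big(\operatorname{Re}\varphi_n(t)\big)^n\xrightarrow{\P}e^{-t^2s^2/2},\qquad
\E[\Pi_n^2\mid\gamma]=\Big(\frac{1+\operatorname{Re}\varphi_n(2t)}2\Big)^n\xrightarrow{\P}e^{-t^2s^2}.
\]
The second limit is the square of the first, and $|\Pi_n|\le1$. Hence $\Pi_n\to e^{-t^2s^2/2}$ in $L^2$. Integrating out $\gamma$, and using the last equality in \eqref{eq:laplace} with $h=0$, one obtains
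\begin{equation}\label{eq:conditional}
\E_\varepsilon\,e^{-t^2T_n(\varepsilon)/2}\xrightarrow{\P}\E\,e^{-t^2Q_0/2}.
\end{equation}

\emph{The cutoff and the power.} Some $\lambda_j$ is positive. The $j$th term of $Q_h$ has no atoms, has support $[0,\infty)$, and is independent of the other terms. So $Q_h$ has no atoms and its support is a half-line. In particular, $q$ is the only solution of $\P(Q_0\le q)=1-\alpha$.

Realize all the samples on one probability space. Every subsequence has a further subsequence along which \eqref{eq:conditional} holds almost surely for all rational $t$. Along it, almost surely, the law of $T_n(\varepsilon)$ given the data converges weakly to that of $Q_0$, and so $\hat q_n\to q$. This proves $\hat q_n\xrightarrow{\P}q$. Slutsky's lemma now gives $\P(T_n>\hat q_n)\to\P(Q_h\ge q)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\nu_n$ and $\nu$ be the laws of $\xi$ under $\widetilde P_n$ and $\widetilde G$, and put $\mu=\E_F\,\xi$. Since $\widetilde P_n=(1-\delta_n)\widetilde G+\delta_n\widetilde F$ and $\|\E_G\,\xi\|^2=\zeta_\sigma(G)=0$,
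\begin{equation}\label{eq:mixture}
\tv(\nu_n,\nu)\le\delta_n,\qquad h_n=\beta_n\mu,\qquad n\zeta_\sigma(P_n)=\beta_n^2\zeta_\sigma(F).
\end{equation}
Part (c) follows from Proposition~\ref{prop:finite}.

Now let $\beta_n\to\beta<\infty$. If $g$ is the density of $G$, then $\widetilde G$ has density $g(\bm x,\bm y,\bm z)g(\bm x'\mid\bm z)$. Under $\widetilde G$, therefore, $\bm X\ne\bm X'$ and $\xi\ne0$ almost surely. Proposition~\ref{prop:key} shows that $T_n\xrightarrow{D}Q_{\beta\mu}$ and that the power tends to $\P(Q_{\beta\mu}\ge q)$. For $\beta=0$ this limit is $\alpha$, which proves (a).

It remains to express $Q_{\beta\mu}$ through the $\psi_k$. Define $A:\Hs\to L^2(\widetilde G)$ by $Ae=\langle\xi(\cdot),e\rangle$. Then $C=A^*A$, and the operator in \eqref{eq:eigen} is $AA^*$. The vectors $e_k=\lambda_k^{-1/2}A^*\psi_k$ thus form an orthonormal basis of $(\ker C)^\perp$ with $Ce_k=\lambda_ke_k$. Equation \eqref{eq:eigen} reads $\langle\xi(\bm w),e_k\rangle=\sqrt{\lambda_k}\,\psi_k(\bm w)$, so
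\[
\langle\mu,e_k\rangle=\sqrt{\lambda_k}\;\E_F[\psi_k(\bm W)].
\]
If $e\in\ker C$, then $\langle\xi(\cdot),e\rangle$ vanishes $\widetilde G$-almost everywhere, hence on a set of positive Lebesgue measure. This function is real analytic by \eqref{eq:feature}, so it vanishes identically, and $\langle\mu,e\rangle=0$. (When $F\ll G$, analyticity is not needed for this conclusion.) Consequently,
\[
Q_{\beta\mu}\overset{D}{=}L_\beta+\tau,\qquad q=z_{1-\alpha}+\tau,\qquad\text{where }\tau=\sum_k\lambda_k=\E_G\|\xi\|^2 .
\]
This proves (b). Finally, $|\E D_n-\tau|\le2\delta_n$ and $\operatorname{Var}(D_n)\le4/n$, so $D_n\xrightarrow{\P}\tau$. By \eqref{eq:flip}, $n\hat\zeta_{n,\sigma}\xrightarrow{D}L_\beta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:minimax}]
Part (b) is a rearrangement of Proposition~\ref{prop:finite}.

For (a), choose a law for $\bm Z$ and a Borel set $B$ such that $r(\bm X,\bm Z)=\mathbf 1_B(\bm X)-P_{\bm X|\bm Z}(B)$ is not almost surely zero. Define $G\in\M$ by taking $\bm Y$ standard normal and independent of $(\bm X,\bm Z)$. Define $F$ by $\mathrm dF/\mathrm dG=1+r(\bm x,\bm z)\operatorname{sign}(y_1)$, where $y_1$ is the first coordinate of $\bm y$. Then $F\ne G$, but the two laws have the same $(\bm X,\bm Z)$-marginal and the same $(\bm Y,\bm Z)$-marginal. So $F\in\M$, and $\bm V'\sim G$ when $\bm V\sim F$. Since $K(\bm v_1,\bm v_2)$ is the characteristic function of $\mathcal N(\bm0,\sigma^2\mathrm I_d)$ at $\bm v_1-\bm v_2$, the characteristic functions $\widehat F$ and $\widehat G$ satisfy
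\[
\zeta_\sigma(F)=\int|\widehat F-\widehat G|^2\dd\mathcal N(\bm0,\sigma^2\mathrm I_d)>0 .
\]
Take $\beta_n=a:=1-\alpha-\eta$. As $|r|\le1$, the likelihood ratio $\Lambda$ of $\widetilde P_n^{\otimes n}$ to $\widetilde G^{\otimes n}$ satisfies
\[
\E_G(\Lambda-1)^2\le(1+a^2/n)^n-1\le2a^2 .
\]
Every level $\alpha$ test therefore has power at most $\alpha+\frac12\E_G|\Lambda-1|\le\alpha+a=1-\eta$ against $P_n$. By \eqref{eq:mixture}, $n\zeta_\sigma(P_n)=a^2\zeta_\sigma(F)$, so (a) holds with $c_0=a^2\zeta_\sigma(F)$.
\end{proof}

\end{document}
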